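# Uniqueness and multiplicity of Nash equilibria in a delayed pension fund game with nonlinear expectation and unobserved noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zhuang's consumption game between pension fund managers when their common risk measure is a nonlinear $g$-expectation. The generator is deterministic, convex and Lipschitz, and the portfolio is given. The managers observe the same one-dimensional Brownian motion, and their power utilities differ by constant factors. Exactly one Nash equilibrium is supported by a worst-case measure common to all managers. Among all equilibria it has the least risk and the largest total payoff. We give a necessary and sufficient condition for it to be the only equilibrium, and we construct a continuum of equilibria whenever the condition fails. For the generator $\kappa\sqrt{z^2+\bar z^2}$ and any bounded portfolio, the equilibrium is unique if and only if the deterministic volatility of the unobserved noise is nonzero at almost every time. For this generator and a riskless fund, we also give explicit random equilibria and find the exponential order of the worst equilibrium risk as $\kappa\to\infty$.

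## 1 Introduction

Backward stochastic differential equations (BSDEs) with Lipschitz generators were solved by Pardoux and Peng [1]. They define the $g$-expectations of Peng [2]. Convex generators give convex risk measures, and sublinear generators give coherent ones; see [3, 4] and the multiple-priors model of Chen and Epstein [5]. A sublinear generator that is differentiable at the origin is linear, so every nonlinear coherent example has a kink.

Games of forward-backward systems have mainly been studied through maximum principles. We refer to Hui and Xiao [6], Øksendal and Sulem [7], Xiong, Zhang and Zhuang [8] for partial observation, and Zhuang [9] and Dahl [10] for delay. These principles use differentiable generators, and they do not by themselves give existence or uniqueness. Bielagk, Lionnet and dos Reis [11] study equilibria of a different, trading game with smooth strictly convex generators.

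In [9, Section 5], two managers consume from a pension fund with delayed surplus. The fund is also exposed to a noise $\bar\sigma\,d\bar W$ that they cannot observe. The problem is posed with a $g$-expectation and solved for linear $g$. In that case each manager has a dominant strategy, and $\bar\sigma$ does not appear in the answer. This suggests a question: *for nonlinear $g$, when is the equilibrium unique, and does the unobserved noise matter?*

Several known ideas bear on it. The game has a concave potential in the sense of Monderer and Shapley [12]. Equilibria maximize a smooth concave potential, but they need not maximize a nonsmooth one (Neyman [13]). Epstein and Wang [14] showed that multiple worst-case priors can make asset prices indeterminate. Selection by small noise goes back to Nash [15] and Carlsson and van Damme [16], and equilibria driven by payoff-irrelevant randomness to Cass and Shell [17]. These works suggest that a kink may cause multiplicity. They do not determine when it does in a continuous-time game, and we know of no earlier criterion for the present one.

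We keep the restrictions of the model in [9]: a given portfolio, one commonly observed Brownian motion, and a common generator, discount rate and utility exponent. We allow any number of managers, any horizon and any deterministic convex Lipschitz generator. There are three main results.

First, there is exactly one *consensus equilibrium*, in which all managers use the same worst-case measure. It is the only equilibrium if and only if its Girsanov kernel almost everywhere avoids the interiors of the subdifferentials of a reduced generator. Otherwise there is a continuum of equilibria (Theorem 4.1). None of the others has lower risk, and each has strictly lower total payoff (Theorem 3.2).

Second, we characterize the generators that give uniqueness for every portfolio. Under a coercivity assumption, we also characterize those that give multiplicity for every bounded portfolio (Theorem 4.2).

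Third, for $g=\kappa\sqrt{z^2+\bar z^2}$ and a bounded portfolio, the unobserved noise decides the matter. Uniqueness holds exactly when $\bar\sigma\ne0$ almost everywhere, and vanishing noise selects the consensus equilibrium (Theorem 5.1).

The uniqueness proof concerns a coupled forward-backward system whose two diffusion terms are linked only by a sign condition. The monotonicity conditions of Peng and Wu [18] and the Lipschitz assumptions of Ma, Wu, Zhang and Zhang [19] are not available for it, and Lemma 4.1 takes their place.

Section 2 states the model and the convex analysis that we need. Section 3 characterizes and compares the equilibria. Section 4 proves the uniqueness criterion, and Section 5 treats the coherent example.

## 2 Preliminary results

Fix $T>0$ and $N\ge2$. Let $(W,\bar W)$ be a two-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $(\mathcal G_t)$ be the augmented filtration of $W$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal G_t]$, and $\mathbb L^2_{\mathcal G}$ for the square-integrable $\mathcal G$-progressive processes on $[0,T]$. Processes that agree $dt\otimes d\mathbb P$-a.e. are identified. The constant $C$ may change from line to line.

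The wealth $x$ and its risk $y$ satisfy

$$
\left\{
\begin{aligned}
dx(t)&=\Big[rx(t)+(\mu-r)\pi-\alpha\big(x(t)-x(t-\delta)\big)-\sum_{i=1}^Nc_i\Big]dt+\pi\sigma\,dW+\bar\sigma\,d\bar W,\\
-dy(t)&=g(t,z,\bar z)\,dt-z\,dW-\bar z\,d\bar W,\\
x(0)&=x_0,\qquad x=0\ \text{ on }[-\delta,0),\qquad y(T)=-x(T).
\end{aligned}
\right.\tag{2.1}
$$

Here $\alpha\ge0$, $\delta>0$, and $r,\mu,\sigma,\sigma^{-1},\bar\sigma$ are bounded measurable deterministic functions. The *portfolio* $\pi\in\mathbb L^2_{\mathcal G}$ is given. The term $\bar z\,d\bar W$ is not displayed in the example of [9], but it is needed because $x(T)$ depends on $\bar W$.

Manager $i$ chooses a positive $c_i\in\mathbb L^2_{\mathcal G}$ to maximize

$$
J_i(c)=\mathbb E\int_0^Tu_i(t,c_i(t))\,dt-y(0),\qquad u_i(t,c)=e^{-\beta t}L_i\frac{c^\gamma}{\gamma},
$$

where $L_i>0$ and $0<\gamma<1$. An *equilibrium* is a profile $c=(c_1,\dots,c_N)$ in which each $c_i$ is optimal given the others. Throughout we assume:

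**H1.** The function $g:[0,T]\times\mathbb R^2\to\mathbb R$ is Borel, convex and $K$-Lipschitz in $(z,\bar z)$, and $g(t,0,0)=0$.

We first reduce the problem to the observed filtration. Let $\Lambda$ solve

$$
-\Lambda'(t)=(r(t)-\alpha)\Lambda(t)+\alpha\Lambda(t+\delta),\qquad\Lambda(T)=1,\qquad\Lambda=0\ \text{ on }(T,T+\delta].
$$

Solving backwards in steps of length $\delta$ shows that $\Lambda$ is continuous and strictly positive on $[0,T]$. In Itô's formula for $\Lambda x$, the two delay terms cancel after integration. Hence $-x(T)=X-\int_0^T\Lambda\bar\sigma\,d\bar W$, where

$$
X=\int_0^T\Lambda\sum_ic_i\,dt-\xi,\qquad\xi=\Lambda(0)x_0+\int_0^T\Lambda\pi\,[(\mu-r)\,dt+\sigma\,dW].\tag{2.2}
$$

Define the *reduced generator*

$$
h(t,z)=g\big(t,z,-\Lambda(t)\bar\sigma(t)\big).
$$

For $X\in L^2(\mathcal G_T)$, let $(Y,Z)$ solve

$$
-dY=h(t,Z)\,dt-Z\,dW,\qquad Y(T)=X,\tag{2.3}
$$

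and put $\rho(X)=Y(0)$. For $X$ as in (2.2), the triple $(Y-\int_0^\cdot\Lambda\bar\sigma\,d\bar W,\ Z,\ -\Lambda\bar\sigma)$ solves the BSDE in (2.1). Therefore $y(0)=\rho(X)$.

We use the notation

$$
\eta=\frac1{1-\gamma}>1,\qquad a(t)=\Lambda(t)^{1-\eta}e^{-\beta\eta t}\sum_jL_j^\eta,\qquad w_i=\frac{L_i^\eta}{\sum_jL_j^\eta}.
$$

Let $\Theta$ be the set of $\mathcal G$-progressive processes with $|\theta|\le K$, which we call *kernels*. For $\theta\in\Theta$, let $dp^\theta=p^\theta\theta\,dW$ with $p^\theta(0)=1$, and let $\mathbb E^\theta$ denote expectation under $p^\theta(T)\,d\mathbb P$. For each real $q$, the moment $\mathbb E\sup_tp^\theta(t)^q$ is bounded uniformly over $\Theta$.

If $(Y,Z)$ and $(Y',Z')$ correspond to $X$ and $X'$, Girsanov's theorem gives

$$
Y'(t)-Y(t)=\mathbb E^\theta_t\Big[X'-X+\int_t^T\big(h(s,Z')-h(s,Z)-\theta(Z'-Z)\big)ds\Big].\tag{2.4}
$$

Choosing $\theta$ to be the difference quotient of $h$, we obtain

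$$
Y'(t)-Y(t)=\mathbb E^\theta_t[X'-X]\quad\text{for some }\theta\in\Theta.\tag{2.5}
$$

In particular, $\rho$ is Lipschitz on $L^2(\mathcal G_T)$.

The next two lemmas are standard convex duality for BSDEs (compare [3, 5]), and we include short proofs. We write $D\in\partial\rho(X)$ if $D\in L^2(\mathcal G_T)$ and $\rho(X')\ge\rho(X)+\mathbb E[D(X'-X)]$ for all $X'$.

**Lemma 2.1.** *The set $\mathcal D=\{p^\theta(T):\theta\in\Theta\}$ is convex and weakly compact in $L^2(\mathcal G_T)$. Moreover,*

$$
\partial\rho(X)=\{p^\theta(T):\theta\in\Theta,\ \theta(t)\in\partial h(t,Z(t))\text{ a.e.}\}\ne\emptyset .
$$

**Proof.** The set $\mathcal D$ consists of the variables $1+\int_0^T\varphi\,dW$ with $\varphi\in\mathbb L^2_{\mathcal G}$ and $|\varphi(t)|\le K(1+\int_0^t\varphi\,dW)$ a.e. It is therefore closed and convex, and it is bounded.

The inclusion $\supset$ follows from (2.4). The right derivative of $h(t,\cdot)$ at $Z(t)$ provides one such kernel.

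Conversely, let $D\in\partial\rho(X)$. By (2.5), $\mathbb E[D\chi]\le\sup_{D'\in\mathcal D}\mathbb E[D'\chi]$ for all $\chi\in L^2(\mathcal G_T)$. Separation gives $D=p^\theta(T)$ for some $\theta\in\Theta$. Every $Z'\in\mathbb L^2_{\mathcal G}$ arises from some $X'$, so (2.4) gives

$$
\mathbb E^\theta\int_0^T\big[h(t,Z')-h(t,Z)-\theta(Z'-Z)\big]dt\ge0 .
$$

Take $Z'$ equal to a rational constant on an arbitrary progressive set and equal to $Z$ elsewhere. This yields $\theta\in\partial h(t,Z)$ a.e. ∎

**Lemma 2.2.** *Let $\xi\in L^2(\mathcal G_T)$, and let $m>0$ be $\mathcal G$-progressive with $m$ and $1/m$ bounded. There is a unique $\theta=\theta[m]\in\Theta$ such that $p=p^\theta$ satisfies*

$$
p(T)\in\partial\rho\Big(\int_0^Ta\,m\,p^{-\eta}dt-\xi\Big).
$$

*If $p'$ corresponds to a second weight $m'$ and the same $\xi$, then*

$$
\mathbb E\int_0^Ta\,\big(m'p'^{-\eta}-m\,p^{-\eta}\big)(p-p')\,dt\le0.\tag{2.6}
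$$

**Proof.** Let $\tilde\rho(D)=\sup_X\{\mathbb E[DX]-\rho(X)\}$. On $\mathcal D$ consider

$$
\Psi(D)=\tilde\rho(D)+\mathbb E[D\xi]+\frac1{\eta-1}\,\mathbb E\int_0^Ta\,m\,(\mathbb E_tD)^{1-\eta}dt .
$$

This functional is convex, lower semicontinuous by Fatou's lemma, and finite on $\partial\rho(0)$. It therefore has a minimizer $D=p(T)$.

Put $X=\int_0^Tamp^{-\eta}dt-\xi$ and choose $D'=p'(T)\in\partial\rho(X)$. Compare $D$ with $D+s(D'-D)$ and let $s\downarrow0$. Dominated convergence applies because $(p+s(p'-p))^{-\eta}\le p^{-\eta}+p'^{-\eta}$. Using the convexity of $\tilde\rho$, we get

$$
0\le\tilde\rho(D')-\tilde\rho(D)-\mathbb E[(D'-D)X].
$$

Thus $\mathbb E[DX]-\tilde\rho(D)\ge\mathbb E[D'X]-\tilde\rho(D')=\rho(X)$, which means $D\in\partial\rho(X)$.

Adding the two subgradient inequalities and using the martingale property gives (2.6). For $m=m'$, (2.6) forces $p=p'$. ∎

Whenever we take expectations in Itô's formula below, the process has an integrable supremum and its drift is bounded on one side by an integrable process. The stochastic integral is then removed by localization.

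## 3 Maximum principle

The following condition is both necessary and sufficient, and it does not require $g$ to be differentiable.

**Theorem 3.1.** *Let H1 hold. A profile $c$, with $X$ and $Z$ given by (2.2) and (2.3), is an equilibrium if and only if there are $\theta_1,\dots,\theta_N\in\Theta$ such that, with $p_i=p^{\theta_i}$,*

$$
\Lambda c_i=a\,w_i\,p_i^{-\eta},\qquad\theta_i(t)\in\partial h(t,Z(t))\ \text{ a.e.}\qquad(i=1,\dots,N).\tag{3.1}
$$

*Exactly one equilibrium $c^*$ has $\theta_1=\dots=\theta_N$. It is the unique maximizer of*

$$
\Phi(c)=\sum_i\mathbb E\int_0^Tu_i(t,c_i)\,dt-\rho(X).
$$

**Proof.** The first relation in (3.1) says that $\partial_cu_i(t,c_i)=\Lambda p_i$. Suppose (3.1) holds for one index $i$. By Lemma 2.1, a deviation to $c_i'$ changes $J_i$ by at most

$$
\mathbb E\int_0^T\big[u_i(t,c_i')-u_i(t,c_i)-\Lambda p_i(c_i'-c_i)\big]dt.\tag{3.2}
$$

This is negative unless $c_i'=c_i$. So $c_i$ is the unique best response, which proves sufficiency.

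For necessity, fix the other strategies. Apply Lemma 2.2 with $m=w_i$ and with $\xi$ replaced by $\xi-\int_0^T\Lambda\sum_{j\ne i}c_j\,dt$. This produces an admissible strategy satisfying (3.1) for the index $i$. By the first paragraph, it is the only best response.

An equilibrium with equal kernels is precisely a solution of the problem in Lemma 2.2 with $m=1$. Finally, $\Phi(c')-\Phi(c^*)$ is at most the sum over $i$ of the expressions (3.2) at $c=c^*$. ∎

We call $c^*$ the *consensus equilibrium*. Its objects carry a star; in particular, $\theta^*=\theta[1]$.

**Remark 3.1.** For $g(t,z,\bar z)=g_0(t)z$, condition (3.1) forces $\theta_i=g_0$. This is the case solved in [9], where the filtered adjoint process is $\hat q_i=\Lambda p_i$.

To compare equilibria we aggregate the densities. For $\epsilon>0$ and positive constants $b_i$ with sum one, put $\Pi=(\sum_ib_ip_i^{-\epsilon})^{-1/\epsilon}$. Let $\bar\theta$ and $v$ be the mean and variance of $\theta_1,\dots,\theta_N$ under the probability weights $b_ip_i^{-\epsilon}\Pi^\epsilon$. Itô's formula gives

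$$
d\Pi=\Pi\Big[\bar\theta\,dW-\frac{1+\epsilon}2\,v\,dt\Big],\qquad\Pi(0)=1.\tag{3.3}
$$

At an equilibrium, $\bar\theta\in\partial h(t,Z)$ because this set is an interval.

Unless stated otherwise, we take $b_i=w_i$ and $\epsilon=\eta$, and we write $S=\Pi^{-\eta}=\sum_iw_ip_i^{-\eta}$. Then $X=\int_0^TaS\,dt-\xi$ and

$$
dS=S\Big[\frac{\eta(\eta+1)}2(\bar\theta^2+v)\,dt-\eta\bar\theta\,dW\Big].\tag{3.4}
$$

Set

$$
\hat S=S-S^*,\quad\hat Z=Z-Z^*,\quad\hat h=h(t,Z)-h(t,Z^*),\quad\hat Y(t)=Y(t)-Y^*(t)-\int_0^ta\hat S\,ds.
$$

These satisfy

$$
d\hat Y=-(a\hat S+\hat h)\,dt+\hat Z\,dW,\qquad\hat Y(T)=0.\tag{3.5}
$$

The variable $X-X^*=\int_0^Ta\hat S\,dt$ has moments of all orders. By (2.5) and Doob's inequality, so does $\sup_t|\hat Y(t)|$.

**Theorem 3.2.** *Let H1 hold. Every equilibrium $c\ne c^*$ satisfies*

$$
\rho(X)\ge\rho(X^*)\qquad\text{and}\qquad\sum_iJ_i(c)<\sum_iJ_i(c^*).
$$

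**Proof.** We use a stopping argument of the kind found in comparison theorems for forward-backward equations [20]. By (3.3) and (3.5), the drift of $(\Pi-p^*)\hat Y$ is

$$
a(\Pi-p^*)\big((p^*)^{-\eta}-\Pi^{-\eta}\big)+\Pi(\bar\theta\hat Z-\hat h)+p^*(\hat h-\theta^*\hat Z)-\frac{1+\eta}2\,v\,\Pi\hat Y .
$$

The first term is nonnegative. The next two are nonnegative by the convexity of $h$.

Suppose $\hat Y(0)<0$, and let $\tau\le T$ be the first zero of $\hat Y$. On $[0,\tau]$ the last term is also nonnegative. The product $(\Pi-p^*)\hat Y$ vanishes at $0$ and at $\tau$, so all four terms vanish on $[0,\tau]$. In particular, $\hat S=0$ there. Linearizing (3.5) as in (2.5) gives $\hat Y(0)=\mathbb E^\theta[\hat Y(\tau)]=0$, a contradiction.

Hence $\rho(X)-\rho(X^*)=\hat Y(0)\ge0$. The second assertion follows from $\sum_iJ_i=\Phi-(N-1)\rho(X)$ and Theorem 3.1. ∎

## 4 A necessary and sufficient condition for uniqueness

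Define

$$
\mathcal K_t=\bigcup_{z\in\mathbb R}\operatorname{int}\partial h(t,z)\subset(-K,K),\qquad\psi(t,\theta)=\operatorname{dist}(\theta,\mathbb R\setminus\mathcal K_t).
$$

Thus $\mathcal K_t$ is the set of slopes that lie strictly inside a kink of $h(t,\cdot)$. The function $\psi$ is bounded by $K$ and is $1$-Lipschitz in $\theta$.

By monotonicity, $\partial h(t,z)$ does not meet the interior of $\partial h(t,z')$ when $z'\ne z$. Consequently,

$$
\theta\in\partial h(t,z)=[\theta_-,\theta_+]\quad\Longrightarrow\quad\psi(t,\theta)=\min(\theta-\theta_-,\ \theta_+-\theta).\tag{4.1}
$$

The function $\psi$ is Borel. Indeed, let $\tilde h(t,\cdot)$ be the convex conjugate of $h(t,\cdot)$. Then $\psi(t,\theta)$ is the supremum of $0$ and of the rationals $s>0$ for which $\tilde h(t,\theta-s)+\tilde h(t,\theta+s)=2\tilde h(t,\theta)<\infty$.

**Theorem 4.1.** *Let H1 hold, and fix a portfolio $\pi\in\mathbb L^2_{\mathcal G}$.*

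*(a) If $\theta^*(t)\notin\mathcal K_t$ $\,dt\otimes d\mathbb P$-a.e., then $c^*$ is the only equilibrium.*

*(b) Otherwise there is a continuum of equilibria. More precisely, there is $\epsilon_0>0$ such that every $\mathcal G$-progressive $\lambda$ with $0<|\lambda|\le\epsilon_0$ gives an equilibrium $c^\lambda\ne c^*$. Moreover, $c^\lambda\ne c^{\lambda'}$ whenever the set $\{\lambda=\lambda'\}$ is null.*

We need one lemma for each part. In the first, neither of $\phi$ and $\zeta$ is assumed to be bounded by a multiple of the other.

**Lemma 4.1.** *Let $U,V$ be real Itô processes such that $\sup_t|U|$ and $\sup_t|V|$ have moments of all orders, and*

$$
dU=f_1\,dt+(bU-\phi)\,dW,\quad U(0)=0,\qquad dV=(f_2-aU)\,dt+\zeta\,dW,\quad V(T)=0.
$$

*Suppose that, for a constant $M$,*

$$
|f_1|\le M(|U|+|\phi|),\qquad|f_2|\le M|\zeta|,\qquad|b|\le M,\qquad0<a\le M,\qquad\phi\,\zeta\ge0 .
$$

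*Then $U=V=0$.*

**Proof.** Put $n=1+2M+2M^2$ and $k(t)=e^{n(T-t)}\ge1$. Define

$$
H=V-kU,\qquad s=\zeta+k\phi,\qquad Q=VH.
$$

The sign condition gives $|s|=|\zeta|+k|\phi|$ and $s\zeta\ge0$. By Itô's formula and $kU=V-H$, we have $dQ=A\,dt+B\,dW$ with

$$
\begin{aligned}
B&=H\zeta+Vs-b(V^2-Q),\\
A&=\frac ak(H^2-V^2)+n(V^2-Q)+s\zeta+A_0,\\
A_0&=(H+V)f_2-kVf_1-b\zeta(V-H).
\end{aligned}
$$

The assumptions imply

$$
|A_0|\le2M\big(|H\zeta|+|Vs|\big)+M(V^2+|Q|).
$$

All real numbers $q,q'$ satisfy $|q|+|q'|\le|q+q'|+2\sqrt{|qq'|}$. Hence

$$
|H\zeta|+|Vs|\le|B|+M(V^2+|Q|)+2\sqrt{|Q|\,s\zeta}.
$$

Since $4M\sqrt{|Q|s\zeta}\le s\zeta+4M^2|Q|$ and $a/k\le M$, the choice of $n$ gives

$$
A+M_1|Q|+2M|B|\ge V^2+\frac akH^2,\qquad M_1=n+M+6M^2 .
$$

Let $\Gamma>0$ solve $d\Gamma=\Gamma\,(M_1\operatorname{sgn}Q\,dt+2M\operatorname{sgn}B\,dW)$ with $\Gamma(0)=1$. The drift of $\Gamma Q$ is $\Gamma(A+M_1|Q|+2M|B|)$. As $Q(T)=0$ and $Q(0)=V(0)^2$, we obtain

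$$
0\ge V(0)^2+\mathbb E\int_0^T\Gamma\Big(V^2+\frac akH^2\Big)dt .
$$

Thus $V=H=0$, and so $U=0$. ∎

The second lemma is a stability estimate. Its two sides carry different weights, which is what allows the iteration in part (b) to close.

**Lemma 4.2.** *Let $m,m'$ be $\mathcal G$-progressive with values in $[e^{-\eta},e^\eta]$. Let $\theta=\theta[m]$ and $\theta'=\theta[m']$, with densities $p$ and $p'$. Then*

$$
\mathbb E\int_0^T(T-t)\,p^{1-\eta}|\theta-\theta'|^2dt\le C\,\mathbb E\int_0^Tp'^{\,1-\eta}|m-m'|^2dt,
$$

*where $C$ depends only on $K,T,\eta$ and the bounds of $a$ and $1/a$.*

**Proof.** Put $\ell=\log(p/p')$ and $I=(m'p'^{-\eta}-mp^{-\eta})(p-p')$. Where $p\ge p'$, we have

$$
\begin{aligned}
I&=m'p'^{\,1-\eta}(1-e^{-\eta\ell})(e^\ell-1)+(m'-m)\,p^{1-\eta}(1-e^{-\ell})\\
&\ge e^{-\eta}p'^{\,1-\eta}\ell^2-|m-m'|\,p^{1-\eta}\ell .
\end{aligned}
$$

Here we used $(1-e^{-\eta\ell})(e^\ell-1)\ge2\cosh\ell-2\ge\ell^2$. By Young's inequality and the symmetry of $I$, in all cases

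$$
I\ge\tfrac12e^{-\eta}(p\wedge p')^{1-\eta}\ell^2-\tfrac12e^\eta(p\vee p')^{1-\eta}|m-m'|^2 .
$$

Since $\eta>1$, inequality (2.6) now gives

$$
\mathbb E\int_0^Tp^{1-\eta}\ell^2\,dt\le C\,\mathbb E\int_0^Tp'^{\,1-\eta}|m-m'|^2dt.\tag{4.2}
$$

Next, $d\ell=(\theta-\theta')\,[dW-\frac12(\theta+\theta')\,dt]$, and $p^{1-\eta}$ solves a linear equation with bounded coefficients. The drift of $p^{1-\eta}\ell^2$ is therefore at least $p^{1-\eta}(\frac12|\theta-\theta'|^2-C\ell^2)$. The process $(T-t)p^{1-\eta}\ell^2$ vanishes at $0$ and at $T$, so

$$
\mathbb E\int_0^T(T-t)\,p^{1-\eta}|\theta-\theta'|^2dt\le C\,\mathbb E\int_0^Tp^{1-\eta}\ell^2\,dt .
$$

Together with (4.2), this proves the lemma. ∎

**Proof of Theorem 4.1(a).** Take any equilibrium and write $\partial h(t,Z)=[\theta_-,\theta_+]$. Averaging the inequalities $(\theta_+-\theta_i)(\theta_i-\theta_-)\ge0$ gives the Bhatia–Davis bound [21], $v\le(\theta_+-\bar\theta)(\bar\theta-\theta_-)$. By (4.1) and the hypothesis $\psi(t,\theta^*)=0$,

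$$
v\le2K\psi(t,\bar\theta)\le2K|\bar\theta-\theta^*|.\tag{4.3}
$$

Equations (3.4) and (3.5) have the form required in Lemma 4.1, with

$$
U=\hat S,\quad V=\hat Y,\quad\zeta=\hat Z,\quad\phi=\eta S(\bar\theta-\theta^*),\quad b=-\eta\theta^*,\quad f_2=-\hat h,
$$

$$
f_1=\frac{\eta(\eta+1)}2\Big[(\theta^*)^2\hat S+S\big(\bar\theta^2-(\theta^*)^2+v\big)\Big].
$$

The bound on $f_1$ follows from (4.3). The inequality $\phi\zeta\ge0$ follows from the monotonicity of $\partial h$. Hence $S=S^*$. Comparing the two terms in (3.4) gives first $\bar\theta=\theta^*$ and then $v=0$. So every $\theta_i$ equals $\theta^*$. ∎

**Proof of Theorem 4.1(b).** Fix $\lambda$ with $0<|\lambda|\le\epsilon_0\le1$. The constants below do not depend on $\lambda$ or $\epsilon_0$.

*Step 1: a perturbed kernel.* For $\theta\in\Theta$, let $R=R^\theta$ solve

$$
dR=\nu\,dW-\Big(\theta\nu+\frac{\nu^2}2\Big)dt,\quad R(0)=0,\qquad\nu=\lambda\sqrt{1-t/T}\,(1-|R|)^+\,\psi(t,\theta).\tag{4.4}
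$$

The coefficients are Lipschitz in $R$ and vanish for $|R|\ge1$. There is thus a unique solution, and $|R|\le1$. Moreover, $|\nu|\le\psi(t,\theta)$, so $\theta+\nu\in\Theta$, and $e^R=p^{\theta+\nu}/p^\theta$. Put

$$
m^\theta=1-w_1+w_1e^{-\eta R^\theta}\in[e^{-\eta},e^\eta].
$$

For two kernels $\theta,\theta'$, the drift and diffusion coefficients in (4.4) differ by at most

$$
C|R-R'|+C\epsilon_0\sqrt{T-t}\,|\theta-\theta'|.
$$

Apply Itô's formula to $(p^\theta)^{1-\eta}|R-R'|^2$ and use Gronwall's inequality. This gives

$$
\mathbb E\int_0^T(p^\theta)^{1-\eta}|m^\theta-m^{\theta'}|^2dt\le C\epsilon_0^2\,\mathbb E\int_0^T(T-t)(p^\theta)^{1-\eta}|\theta-\theta'|^2dt.\tag{4.5}
$$

*Step 2: a fixed point.* Define $\theta^0=\theta^*$ and $\theta^{n+1}=\theta[m^{\theta^n}]$. For $n\ge1$ put

$$
\Delta_n=\mathbb E\int_0^T(T-t)\,(p^{\theta^n})^{1-\eta}|\theta^n-\theta^{n-1}|^2dt .
$$

Apply Lemma 4.2 to the pair $(\theta^{n+1},\theta^n)$, and then (4.5) to the pair $(\theta^n,\theta^{n-1})$. We obtain $\Delta_{n+1}\le C\epsilon_0^2\Delta_n$. Choose $\epsilon_0$ so that $C\epsilon_0^2\le1/4$. By the Cauchy–Schwarz inequality and the uniform moment bounds,

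$$
\sum_n\mathbb E\int_0^T\sqrt{T-t}\,|\theta^n-\theta^{n-1}|\,dt\le C\sum_n\sqrt{\Delta_n}<\infty .
$$

So $\theta^n$ converges a.e. to some $\theta\in\Theta$.

By (4.5), $m^{\theta^n}\to m^\theta$ in measure. The moment bounds then give the following limits in $L^2$:

$$
p^{\theta^n}(T)\to p^\theta(T),\qquad\int_0^Ta\,m^{\theta^{n-1}}(p^{\theta^n})^{-\eta}dt-\xi\ \to\ X:=\int_0^Ta\,m^\theta(p^\theta)^{-\eta}dt-\xi .
$$

Since $\rho$ is continuous, the subgradient inequality passes to the limit. Hence $p^\theta(T)\in\partial\rho(X)$, and $\theta\in\partial h(t,Z)$ a.e. by Lemma 2.1.

*Step 3: the equilibria.* Put $\theta_1=\theta+\nu$ and $\theta_i=\theta$ for $i\ge2$. Then $\sum_iw_ip_i^{-\eta}=m^\theta(p^\theta)^{-\eta}$, so the corresponding consumptions produce the variable $X$ of Step 2. By (4.1) and $|\nu|\le\psi(t,\theta)$, we also have $\theta_1\in\partial h(t,Z)$. Theorem 3.1 gives an equilibrium $c^\lambda$.

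Suppose $\nu=0$ a.e. Then $R=0$ and $m^\theta=1$, so $\theta=\theta^*$. Now (4.4) gives $\psi(t,\theta^*)=0$ a.e., contrary to the hypothesis. Hence $\{\nu\ne0\}$ has positive measure, and $c^\lambda\ne c^*$.

Finally, $c^\lambda$ determines its kernels, and therefore $\theta$, $\nu$ and $R$. By (4.4), it determines $\lambda$ on $\{\nu\ne0\}$. This proves the last assertion. Constant values of $\lambda$ already give a continuum. ∎

We now derive conditions on the data alone. One of them uses the following assumption.

**H2.** There is $\kappa_0>0$ such that $g(t,z,\bar z)\ge\kappa_0|z|$.

**Theorem 4.2.** *Let H1 hold.*

*(a) The equilibrium is unique for every portfolio $\pi\in\mathbb L^2_{\mathcal G}$ if and only if $h(t,\cdot)$ is differentiable on $\mathbb R$ for a.e. $t$.*

*(b) Let H2 also hold. There is a continuum of equilibria for every bounded portfolio if and only if the set $\{t:0\in\mathcal K_t\}$ has positive Lebesgue measure.*

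**Proof.** We shall use the following observation. If $z(\cdot)$ is bounded and deterministic and $X=\text{const}+\int_0^Tz\,dW$, then $Z=z$ in (2.3).

(a) Differentiability means $\mathcal K_t=\emptyset$, so sufficiency follows from Theorem 4.1(a).

Suppose differentiability fails. There are then a rational $\vartheta$ and a set $E\subset[0,T]$ of positive measure on which $\vartheta\in\mathcal K_t$. For $t\in E$, let $z(t)$ be the unique point with $\vartheta\in\partial h(t,z(t))$, and put $\theta(t)=\vartheta$. The function $z$ is measurable, being the derivative of $\tilde h(t,\cdot)$ at $\vartheta$. After shrinking $E$, it is bounded. Off $E$, put $z(t)=0$ and let $\theta(t)$ be the right derivative of $h(t,\cdot)$ at $0$.

Solving a linear BSDE gives $\varphi\in\mathbb L^2_{\mathcal G}$ with

$$
\int_0^Ta\,(p^\theta)^{-\eta}dt-\int_0^Tz\,dW=\text{const}+\int_0^T\varphi\,\big[dW+\sigma^{-1}(\mu-r)\,dt\big].
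$$

Take $\pi=\varphi/(\Lambda\sigma)$. Then $\int_0^Ta(p^\theta)^{-\eta}dt-\xi=\text{const}+\int_0^Tz\,dW$, so $\theta^*=\theta$. Theorem 4.1(b) applies.

(b) Suppose first that $0\notin\mathcal K_t$ for a.e. $t$. Let $z(t)$ be the least minimizer of $h(t,\cdot)$. By H2 it exists and satisfies $|z(t)|\le h(t,0)/\kappa_0\le C$. For the bounded portfolio $\pi=-z/(\Lambda\sigma)$, the observation shows that $\theta^*=0$. The equilibrium is then unique by Theorem 4.1(a).

Conversely, suppose there is $\epsilon>0$ such that $E=\{t:\psi(t,0)\ge\epsilon\}$ has positive measure. Let $\pi$ be bounded. By Theorem 4.1, it suffices to derive a contradiction from the assumption $\theta^*\notin\mathcal K_t$ a.e. Under this assumption, $|\theta^*|\ge\epsilon$ a.e. on $E\times\Omega$. We show that this forces $p=p^*$ to be bounded away from zero, which is impossible.

Fix $t$ such that both $E\cap[0,t]$ and $E\cap[t,T]$ have positive measure. Since $h\ge0$ and $h(s,Z^*)-\theta^*Z^*\le h(s,0)\le C$,

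$$
\mathbb E_t[X^*]\le Y^*(t)\le\mathbb E^{\theta^*}_t[X^*]+C.
$$

Since $\pi$ is bounded, $|\mathbb E_t\xi-\mathbb E_t^{\theta^*}\xi|\le C$. With $q(s)=p(s)/p(t)$, these bounds give

$$
p(t)^{-\eta}\int_t^Ta(s)\,\mathbb E_t\big[q(s)^{-\eta}-q(s)^{1-\eta}\big]ds\le C.\tag{4.6}
$$

For all $q>0$ we have $q^{-\eta}(1-q)\ge q^{-1}-1$. By Itô's formula and Jensen's inequality,

$$
\mathbb E_t[q(s)^{-1}]-1=\mathbb E_t\int_t^sq^{-1}(\theta^*)^2\,du\ge\epsilon^2\,|E\cap[t,s]|.
$$

The integral in (4.6) is therefore bounded below by a positive constant. Hence $p(t)\ge c_0$ a.s. for some constant $c_0>0$. By the martingale property, $p\ge c_0$ on all of $[0,t]$.

By the Dambis–Dubins–Schwarz theorem, $\log p(s)=B(u(s))-u(s)/2$, where $B$ is a Brownian motion and $u(s)=\int_0^s(\theta^*)^2$. Here $u(t)\ge u_0:=\epsilon^2|E\cap[0,t]|>0$. It follows that $\min_{u\le u_0}(B(u)-u/2)\ge\log c_0$ a.s., which is false. ∎

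## 5 An example in finance

Let $\kappa>0$ and consider the coherent generator

$$
g(t,z,\bar z)=\kappa\sqrt{z^2+\bar z^2}.\tag{5.1}
$$

Then $y(0)$ is the largest expected loss over all models in which $(W,\bar W)$ has a drift of Euclidean length at most $\kappa$. Both H1 and H2 hold.

**Theorem 5.1.** *Let $g$ be given by (5.1).*

*(a) If $\bar\sigma(t)\ne0$ for a.e. $t$, the equilibrium is unique for every portfolio. Otherwise there is a continuum of equilibria for every bounded portfolio.*

*(b) Fix a portfolio, and let $c^0$ be the consensus equilibrium for $\bar\sigma\equiv0$. If $\bar\sigma\ne0$ a.e., the unique equilibrium $c^{\bar\sigma}$ satisfies*

$$
\sum_i\mathbb E\int_0^T|c_i^{\bar\sigma}-c_i^0|\,dt\le C\Big(\int_0^T|\bar\sigma|\,dt\Big)^{1/2},
$$

*with $C$ independent of $\bar\sigma$.*

**Proof.** (a) Here $h(t,z)=\kappa\sqrt{z^2+\Lambda^2\bar\sigma^2}$. Thus $\mathcal K_t$ is empty when $\bar\sigma(t)\ne0$, and it equals $(-\kappa,\kappa)$ otherwise. Apply Theorem 4.2.

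(b) Let $\rho,p$ belong to $\bar\sigma$, and let $\rho',p'$ belong to $\bar\sigma\equiv0$. The comparison theorem for BSDEs gives $0\le\rho-\rho'\le\kappa\int_0^T\Lambda|\bar\sigma|\,dt$. Adding the two subgradient inequalities yields

$$
\mathbb E\int_0^Ta\,(p-p')(p'^{-\eta}-p^{-\eta})\,dt\le\kappa\int_0^T\Lambda|\bar\sigma|\,dt .
$$

By the mean value theorem,

$$
|p^{-\eta}-p'^{-\eta}|^2\le\eta\,(p\wedge p')^{-\eta-1}(p-p')(p'^{-\eta}-p^{-\eta}).
$$

The claim follows from the Cauchy–Schwarz inequality, the moment bounds and (3.1). ∎

By Theorem 3.2, vanishing unobserved noise therefore selects the equilibrium with the largest total payoff.

**Remark 5.1.** This effect depends on the shape of the set of models. For the $\kappa$-ignorance generator $\kappa(|z|+|\bar z|)$ of [5], and for $\kappa|z|$, we have $\mathcal K_t=(-\kappa,\kappa)$ whatever $\bar\sigma$ is. By Theorem 4.2(b), these games have a continuum of equilibria for every bounded portfolio and every $\bar\sigma$.

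Finally, we measure how far apart the equilibria can be. Take a riskless fund, $\pi=\bar\sigma=0$. Then $\xi=\Lambda(0)x_0$ is constant, $h(t,z)=\kappa|z|$, and $W$ affects the fund only through the managers' choices. For an equilibrium, let

$$
V=y(0)+\xi=\rho\Big(\int_0^T\Lambda\sum_ic_i\,dt\Big)
$$

be the risk-adjusted cost of total consumption. Put

$$
V_0=\int_0^Ta\,dt,\qquad G_\kappa=\int_0^Ta(t)\,e^{\eta\kappa^2t/2}\,dt .
$$

**Proposition 5.1.** *Let $g$ be given by (5.1), and let $\pi=\bar\sigma=0$.*

*(a) The consensus equilibrium is $c_i^*=aw_i/\Lambda$. In every other equilibrium, every manager is strictly worse off.*

*(b) The values of $V$ over all equilibria form an interval with least element $V_0$ and supremum $\bar V>V_0$. Moreover,*

$$
2\sqrt{w_1(1-w_1)}\;G_\kappa\le\bar V\le e^{\eta\kappa\sqrt{2T\log N}}\,G_\kappa .
$$

*In particular, with the other data fixed,*

$$
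\lim_{\kappa\to\infty}\frac{\log\bar V}{\kappa^2}=\frac T{2(1-\gamma)},
$$

*whereas $V_0$ does not depend on $\kappa$.*

**Proof.** (a) With zero kernels, $X$ is constant and $Z=0$, so $\theta^*=0$. Since $\rho(X)\ge\mathbb EX$,

$$
J_i(c)\le\xi+\mathbb E\int_0^T[u_i(t,c_i)-\Lambda c_i]\,dt-\sum_{j\ne i}\mathbb E\int_0^T\Lambda c_j\,dt,
$$

with equality at $c^*$. The first integral is maximized only by $c_i^*$. At an equilibrium, Jensen's inequality gives $\mathbb E\int_0^T\Lambda c_j\,dt\ge\int_0^T\Lambda c_j^*\,dt$, strictly unless $\theta_j=0$. If $c\ne c^*$, some kernel is nonzero, and so $J_i(c)<J_i(c^*)$ for every $i$.

(b) Theorem 3.2 gives $V\ge V_0$. For arbitrary kernels bounded by $\kappa$, define the continuous process

$$
F(t)=\int_0^taS\,ds+S(t)\int_t^Ta\,ds,\qquad F(0)=V_0 .
$$

If all kernels are set to zero after a stopping time $\tau$, the resulting variable $X$ equals $F(\tau)-\xi$.

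*Explicit equilibria.* Suppose $F(T)\ge V\ge V_0$ a.s. for a constant $V$, and let $\tau$ be the first time at which $F=V$. The stopped kernels give a constant $X$, and hence $Z=0$. They lie in $\partial h(t,0)=[-\kappa,\kappa]$. By Theorem 3.1, they define an equilibrium with value $V$.

Taking $\theta_1=\kappa$ and $\theta_i=-\kappa$ for $i\ge2$ gives

$$
S(t)=e^{\eta\kappa^2t/2}\big(w_1e^{-\eta\kappa W(t)}+(1-w_1)e^{\eta\kappa W(t)}\big)\ge2\sqrt{w_1(1-w_1)}\,e^{\eta\kappa^2t/2}.
$$

This proves the lower bound on $\bar V$.

Taking instead $\theta_1=(1-w_1)\kappa$ and $\theta_i=-w_1\kappa$ for $i\ge2$, the weighted arithmetic-geometric mean inequality gives $S(t)\ge\exp(\eta w_1(1-w_1)\kappa^2t/2)$. Hence $\bar V>V_0$.

*The values form an interval.* Take an equilibrium with value $V$, and let $V_0\le V'<V$. The continuous process $Y+\xi-F$ starts at $V-V_0$ and ends at $0$. Let $\tau$ be the first time at which it equals $V-V'$.

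Setting the kernels to zero after $\tau$ gives $X'=Y(\tau)-(V-V')$. Therefore $Z'=Z\mathbf 1_{[0,\tau]}$ and $\rho(X')+\xi=V'$. The stopped kernels satisfy (3.1), so $V'$ is an equilibrium value.

*The upper bound.* Take any equilibrium and put $\tilde Y(t)=Y(t)+\xi-\int_0^taS\,ds$. Since $Y(t)\ge\mathbb E_tX$, we have $\tilde Y\ge0$. Also,

$$
d\tilde Y=-(aS+\kappa|Z|)\,dt+Z\,dW,\qquad\tilde Y(0)=V,\qquad\tilde Y(T)=0.
$$

Keep $S=\sum_iw_ip_i^{-\eta}$, but now form $\Pi,\bar\theta,v$ in (3.3) with $b_i=1/N$ and an arbitrary $\epsilon>0$. Then

$$
v\le\kappa^2,\qquad\bar\theta Z=\kappa|Z|,\qquad S\,\Pi^\eta\le N^{\eta/\epsilon},
$$

where the last bound follows from $\Pi\le N^{1/\epsilon}\min_ip_i$.

Put $k=\eta(1+\epsilon)\kappa^2/2$ and $\Gamma=e^{kt}\Pi^\eta$. By (3.3), $\Gamma$ has nonnegative drift and diffusion coefficient $\eta\bar\theta\Gamma$. The drift of $\Gamma\tilde Y$ is therefore at least

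$$
\Gamma\big[-aS+(\eta-1)\kappa|Z|\big]\ge-N^{\eta/\epsilon}a\,e^{kt}.
$$

Taking expectations gives $V\le N^{\eta/\epsilon}e^{\eta\epsilon\kappa^2T/2}G_\kappa$. The choice $\epsilon=\sqrt{2\log N/(\kappa^2T)}$ proves the upper bound.

The limit follows because $a$ is bounded above and away from zero, independently of $\kappa$. ∎
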